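# Trained Neurons Are Nearly Independent Samples When the Width Exceeds the Effective Dimension of Noisy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the kernel integral operator treat neurons as independent samples, but training couples neurons through the output that they share. We show that the spectrum of their activity controls how much independence is lost. We consider single-hidden-layer networks of width $Q$ in the mean-field scaling, with any activation function and any optimizer that updates neurons separately. We assume that the error signal carries fresh noise at every step. Let $\Gamma_*$ be a regularized log-determinant of the kernel of neuron outputs along the training run. We prove that, under a coupling, all but an expected fraction $O\big(\sqrt{(1+\mathbb E\Gamma_*)/Q}\big)$ of the trained neurons coincide with an independent sample from the infinitely wide network that receives the same error signals. No smoothness, convexity or stability is assumed, and examples match the bound up to a logarithmic factor. For SGD with bounded analytic neurons on a finite training set, a width nearly linear in the training time and polylogarithmic in the number of steps suffices. Finally, for bounded neurons and Gaussian label noise, cycle estimators recover the spectral moments of a learned operator with a flat spectrum, even when its dimension exceeds the width.

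## 1 INTRODUCTION

A finite network is often studied as a sample from an infinite one. If the neurons of a hidden layer are independent draws from a population, their responses form a random submatrix of an infinite array, and properties of the array can be inferred from the submatrix. Chun, Chung and Lee (2025) used this model to construct unbiased estimators of the spectral moments of the kernel integral operator. Applied to trained ReLU networks, their estimators gave similar values at widths from 32 to 1024.

Their guarantees do not cover that application. Each neuron has influenced the error signal that shaped all the others, so trained neurons are dependent. General mean-field bounds restore independence only at widths exponential in the training time. This work asks how wide a network must be for its trained neurons to count as independent samples.

Our answer uses a second measurement matrix, which records the output of every neuron at every training step. The noise in the error signal sets a threshold for the singular values of this matrix. A log-determinant counts the singular values above the threshold, each with a logarithmic weight. We prove that the neurons are nearly independent whenever this count is small compared with the width. The number of steps, the input dimension and the optimizer enter only through the count, which can be computed from the run itself.

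Two restrictions apply throughout. The error signal must contain fresh noise, and the neurons must interact only through the network output. The population that they sample is the infinite network driven by the same error signals. For the squared loss and bounded outputs, we show that this is exactly the infinite-width network trained on slightly perturbed labels.

We first describe the training model and review earlier work. We then state the independence theorem, derive a condition under which guarantees for infinite-width training pass to finite width, and give lower bounds. Next we bound the log-determinant for SGD with analytic neurons. Finally, we return to the estimation of spectral moments. All proofs are in the Appendix.

## 2 KERNEL OPERATOR OF A TRAINED NETWORK

### 2.1 Training with noisy feedback

Neuron $\alpha\in\{1,\dots,Q\}$ has a *seed* $w_\alpha$, which contains its initial weights and any private randomness. The seeds $\mathbf w=(w_1,\dots,w_Q)$ are drawn independently from a law $\rho$. Training produces a *history* $h=(z_1,r_1,\dots,z_N,r_N)$. Step $t$ has three parts.

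1. A context $z_t$, such as a training example, is drawn from a law $\pi_t$ that depends only on the earlier history.
2. A neuron with seed $w$ outputs a number $g_t(w)$. The network outputs $f_t=\frac1Q\sum_\alpha g_t(w_\alpha)$.
3. A feedback $r_t$ is drawn from a positive density $p_t(\cdot\mid f_t)$ with respect to a fixed $\sigma$-finite measure.

The functions $g_t\in\mathcal L^2(\rho)$ and $p_t$ may depend arbitrarily on $(z_1,r_1,\dots,r_{t-1},z_t)$. We call such functions *predictable*. All spaces are Polish and all functions are measurable. We write $\mathbb P$ for the law of $(\mathbf w,h)$. The letter $C$ denotes an absolute constant unless stated otherwise.

Our standing assumption is that, for some $\sigma>0$,

$$\int\frac{p_t(r\mid f)^2}{p_t(r\mid f')}\,dr\le\exp\frac{(f-f')^2}{\sigma^2}\qquad\text{for all }t,f,f'\text{ and all histories}.\tag{1}$$

The main example is the squared loss with *Gaussian label noise*. The context is $(x_t,y_t)$ and the feedback is the residual

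$$r_t=y_t+\sigma\xi_t-f_t,\qquad \xi_t\sim\mathcal N(0,1)\ \text{independently}.\tag{2}$$

Here (1) holds with equality. A neuron with weights $\theta$ and output $s(x_t,\theta)$ receives the rescaled gradient $-r_t\nabla_\theta s(x_t,\theta)$. Under SGD, momentum, Adam or any other rule that updates neurons separately, its weights are a function of its seed and the history, as the model requires. Minibatches and vector outputs are covered by listing their scalar outputs consecutively, so $N$ counts scalar outputs.

The model also covers any loss if Gaussian noise is added to $f_t$ before the loss is evaluated. It covers the logistic loss if the gradient uses a sampled prediction $r_t\in\{0,1\}$ with logit $f_t$. In that case (1) holds with $\sigma=2$, because $\log(1+e^f)$ has second derivative at most $1/4$.

### 2.2 Shadow network

Once $h$ is known, we can replay the training of a neuron with any seed, whether or not it belonged to the network. We call the population of all replayed neurons the *shadow network*. Its output at step $t$ is $\bar f_t=\int g_t\,d\rho$.

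Let $\phi_h(x,w)$ be the response of the replayed neuron $w$ to a test input $x\sim\rho_{\mathcal X}$. The learned kernel is

$$k_h(x,x')=\int d\rho(w)\,\phi_h(x,w)\phi_h(x',w).$$

We write $T_h$ for its integral operator on $\mathcal L^2(\rho_{\mathcal X})$, and $m_h(n)=\operatorname{tr}T_h^n$ for its moments. The trained network supplies the matrix $\Phi_{i\alpha}=\phi_h(x_i,w_\alpha)$. This would follow the sampling model of Chun et al. if $\mathbf w$ were independent of $h$.

### 2.3 Effective dimension of training

Define the $N\times Q$ matrix of recorded outputs and the $N\times N$ population kernel by

$$G_{t\alpha}=g_t(w_\alpha),\qquad \bar K_{st}=\int g_s\,g_t\,d\rho .$$

The quantities that govern our results are

$$\Gamma=\log\det\Big(I+\frac{GG^\top}{Q^2\sigma^2}\Big),\qquad \bar\Gamma=\log\det\Big(I+\frac{\bar K}{Q\sigma^2}\Big),\qquad \Gamma_*=\min(\Gamma,\bar\Gamma).$$

The first is observable from one run. The second is a property of the shadow network.

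Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of either $GG^\top/(NQ)$ or $\bar K/N$. The corresponding log-determinant is $\sum_l\log(1+N\nu_l/(Q\sigma^2))$, which gives the following bounds.

| Spectrum | Bound on $\Gamma_*$ | $\Gamma_*\ll Q$ when |
|---|---|---|
| $\sum_l\nu_l\le B^2$ | $NB^2/(Q\sigma^2)$ | $Q\gg B\sqrt N/\sigma$ |
| $\nu_l\le l^{-a}$, $a>1$ | $C_a\,(N/(Q\sigma^2))^{1/a}$ | $Q\gg(N/\sigma^2)^{1/(1+a)}$ |
| $\nu_l\le e^{-al}$, $a>0$ | $C_a\log^2(2+N/\sigma^2)$ | $Q\gg\log^2(2+N/\sigma^2)$ |

The first row applies whenever $|g_t|\le B$.

## 3 RELATED WORK

### 3.1 Mean-field approximation

The general finite-width bounds of Mei et al. (2018, 2019) assume smooth dynamics and grow exponentially with the training time. Bounds that are uniform in time are known for Langevin dynamics under logarithmic Sobolev inequalities (Chen et al., 2022; Nitanda, 2024). Without injected noise, Glasgow et al. (2025) reach polynomial times under local convexity and stability conditions. Glasgow and Bruna (2026) reach all times when the mean-field loss decays sufficiently fast. Lacker (2018) treats nonsmooth interactions by a change of measure, with independent noise on every particle.

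These works compare the finite system with the unperturbed limit, and several allow noiseless training, so our results do not subsume them. We separate two questions: whether the neurons are independent samples from a population, and whether that population is sensitive to its labels. Under (1), the first question needs none of the regularity or stability conditions above.

### 3.2 Random features and adaptive data analysis

For fixed features, Bach (2017) showed that the degrees of freedom of the kernel operator determine how many features are needed. Our criterion plays a similar role for features that depend on one another through training. Vaintrob and Hänni (2026) use the kernel spectrum to subsample neurons in Bayesian mean-field networks.

Our model is an instance of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), with the neurons as the data set and the $g_t$ as the queries. That literature shows that $Q$ samples support nearly $Q^2$ noisy queries. In particular, for bounded outputs and Gaussian noise, the mutual information bound of Feldman and Steinke (2018) and the coupling of Marton (1986) give Theorem 2 with $NB^2/(Q\sigma^2)$ in place of $\Gamma_*$. Refinements account for the variances of the queries (Feldman and Steinke, 2018; Shenfeld and Ligett, 2023) or restrict the analyst's memory (Zrnic and Hardt, 2019).

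Our contribution is to replace this count of queries by a log-determinant, for arbitrary adaptive queries. The log-determinant is familiar as the information gain of a Gaussian process (Srinivas et al., 2010). In our setting, however, it does not bound the mutual information. If a single neuron outputs $N$ independent signs and $\sigma=1$, the information is proportional to $N$, while $\Gamma=\log(1+N)$. A different argument is therefore needed.

## 4 INDEPENDENCE OF TRAINED NEURONS

### 4.1 Concentration and coupling

We say that $F(\mathbf w,h)$ has *bounded differences* if changing one seed, with $h$ held fixed, changes $F$ by at most $1$. Its dependence on $h$ is unrestricted.

**Theorem 1.** *Assume (1), and let $F$ have bounded differences. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Big|F(\mathbf w,h)-\int F(\cdot,h)\,d\rho^{\otimes Q}\Big|\le\sqrt{C\,Q\,\big(\Gamma_*+\log(2/\delta)\big)} .$$

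*With the observable $\Gamma$ in place of $\Gamma_*$, one may take $C=54$.*

Before training, $\Gamma_*=0$ and this is McDiarmid's inequality up to the constant. Training adds $\Gamma_*$ to the confidence term.

**Theorem 2.** *Assume (1). On an extension of the probability space, there are seeds $w'_1,\dots,w'_Q$ that are i.i.d. with law $\rho$, are independent of $h$, and satisfy*

$$\mathbb E\,\frac{\#\{\alpha:w_\alpha\ne w'_\alpha\}}{Q}\le C\sqrt{\frac{1+\mathbb E\Gamma_*}{Q}} .$$

When $w_\alpha=w'_\alpha$, the two neurons have identical weights throughout training. Thus, apart from this fraction of its columns, the measurement matrix of the trained network is exactly a matrix of independently sampled features of $k_h$.

The idea of the proof is to delete a random fifth of the neurons and duplicate another fifth. The deleted neurons cannot influence training, so they remain independent of it. A Fourier estimate shows that the modified network reproduces the original outputs, in a smoothed sense at the scale of the noise, with probability at least $e^{-\Gamma/2}$. A change of measure then transfers concentration from the deleted neurons to the original network at a cost of order $\Gamma$. The approach is in the spirit of sample compression (Littlestone and Warmuth, 1986).

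### 4.2 Relation to infinite-width training

**Corollary 1.** *Assume (1) and $|g_t|\le B$. With probability at least $1-\delta$,*

$$\frac1N\sum_{t=1}^N(f_t-\bar f_t)^2\le CB^2\,\frac{\Gamma_*+\log(2/\delta)}{Q}.$$

Under (2), the residual can be rewritten as $r_t=(y_t+\bar f_t-f_t)+\sigma\xi_t-\bar f_t$. By induction on $t$, the shadow network is exactly the infinite-width network whose label at step $t$ is shifted by $\bar f_t-f_t$. Corollary 1 bounds these shifts. In the language of numerical analysis, it bounds the backward error of finite width.

We can also compare with the infinite-width network trained on the original labels. Let $\mathbb P_\infty$ be the law of $(\mathbf w,h)$ when the feedback is generated from $\bar f_t$ instead of $f_t$. Under $\mathbb P_\infty$, the $Q$ neurons are a passive independent sample.

**Corollary 2.** *Assume (1) and $|g_t|\le B$. Let $\mathcal E$ be any event, let $\gamma,\kappa>0$ and $\delta\in(0,1)$, and suppose that*

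$$Q\ge C\,\frac{NB^2}{\sigma^2\kappa}\,\big(\gamma+\log(2/\delta)\big).$$

*(a) If $\mathbb P_\infty(\mathcal E)\le e^{-\kappa}$, then $\mathbb P(\mathcal E\cap\{\Gamma_*\le\gamma\})\le\delta+e^{-\kappa/4}$.*

*(b) If $\mathbb P_\infty(\mathcal E\cup\{\bar\Gamma>\gamma\})\le e^{-\kappa}$, then $\mathbb P(\mathcal E)\le\delta+e^{-\kappa/4}$.*

For example, $\mathcal E$ may be the event that the test loss or a kernel moment misses a given interval. The hypothesis of (b) concerns only the infinite network. When its failure exponent $\kappa$ is proportional to $N$, a width proportional to the effective dimension $\gamma$ suffices.

### 4.3 Sharpness

**Theorem 3.** *Fix $Q$, $\sigma$ and any positive numbers $\mu_1,\dots,\mu_N$. Put $D=\sum_t\mu_t/(1+\mu_t)$. There is a procedure with feedback (2) for which $\bar K/(Q\sigma^2)$ has eigenvalues $\mu_t$, and for which every coupling as in Theorem 2 satisfies*

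$$\mathbb E\,\frac{\#\{\alpha:w_\alpha\ne w'_\alpha\}}{Q}\ge\frac3{32}\min\Big(1,\sqrt{D/Q}\Big).$$

Here $D\le\bar\Gamma\le D\,(1+\log(1+\max_t\mu_t))$. Theorem 2 is therefore sharp, up to the square root of this logarithmic factor, for every spectrum with $1\le D\le Q$.

The noise assumption cannot be dropped. Let $\rho$ be uniform on $\{1,\dots,Q^2\}$, let $g_1(w)=(Q+1)^{-w}$, and let $r_1=f_1$ exactly. The digits of $Qf_1$ in base $Q+1$ reveal which seeds occur in the network. A fresh seed is among them with probability at most $1/Q$. Independence thus fails completely, although $G$ has rank one.

The factor $N/(\sigma^2\kappa)$ in Corollary 2 is also necessary. Take (2) with $y_t=0$, a uniform sign $w$, and $g_t(w)=w$. Consider the event $|N^{-1}\sum_tr_t|\ge1/(2\sqrt Q)$. Its probability is at most $e^{-N/(8Q\sigma^2)}$ under $\mathbb P_\infty$. Under $\mathbb P$ it is at least $3/32$, by the Paley–Zygmund inequality and the symmetry of the noise.

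## 5 SGD WITH ANALYTIC NEURONS

For a standard class of networks, $\Gamma$ can be bounded before training. Consider $P_0$ training examples $(x^{(i)},y^{(i)})$ with $|y^{(i)}|\le1$, one of which is drawn uniformly at each step. The feedback is (2), and each neuron is updated by

$$\theta\leftarrow\theta+\eta\,r_t\nabla_\theta s(x_t,\theta).$$

The training time is $\tau=\eta N$.

**Theorem 4.** *Suppose that each $s(x^{(i)},\cdot)$ extends holomorphically to $\{\theta:\|\operatorname{Im}\theta\|_2<\varrho\}$, with modulus at most $B$ there. For $\eta,\sigma\in(0,1]$ and any initialization law,*

$$\mathbb E\Gamma\le C_{B,\varrho}\Big[P_0(1+\tau)\log^2\frac{2N}{\sigma}+\frac{\tau}{Q\sigma^2}\Big].$$

For inputs in the unit ball, examples are trained Fourier features $\sqrt2\sin(v^\top x+b)$ and the neurons $\tanh(a)\tanh(v^\top x+b)$. Their constants do not depend on the input dimension.

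At a fixed noise level, Theorem 2 now shows that the neurons are nearly independent once

$$Q\gg P_0\,(1+\tau)\log^2(2N).$$

This holds however far the weights move and however unstable the dynamics are.

Suppose in addition that the infinite network fails at some task with probability at most $e^{-\kappa_0/\eta}$. Markov's inequality for $\Gamma$ and Corollary 2(a) show that the finite network fails with probability at most $2\delta+e^{-\kappa_0/(4\eta)}$, provided that

$$Q\ge C_{B,\varrho,\sigma}\,\frac{P_0(1+\tau)^2\log^2(2N)}{\kappa_0\,\delta}.$$

Instability enters this requirement only through $\kappa_0$.

## 6 SPECTRAL MOMENTS AFTER FEATURE LEARNING

Let $x_1,\dots,x_P$ be i.i.d. test inputs, independent of training. Extending the increasing cycles of Kong and Valiant (2017), Chun et al. define

$$\hat m(n)=\frac1{\binom Pn\binom Qn}\sum_{\substack{i_1<\dots<i_n\\ \alpha_1<\dots<\alpha_n}}\ \prod_{l=1}^n\Phi_{i_l\alpha_l}\Phi_{i_{l+1}\alpha_l},\qquad i_{n+1}=i_1 .$$

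For seeds independent of $h$, the conditional mean of $\hat m(n)$ is $m_h(n)$. Theorem 1 gives a guarantee for trained neurons.

**Corollary 3.** *Assume (1), $|\phi_h|\le1$ and $P,Q\ge n$. With probability at least $1-\delta$,*

$$|\hat m(n)-m_h(n)|\le Cn\sqrt{\frac{\log(2/\delta)}P+\frac{\Gamma_*+\log(2/\delta)}Q}.$$

An additive bound does not distinguish this estimator from the naive one, $\hat m_0(n)=\operatorname{tr}[(\Phi\Phi^\top/(PQ))^n]$. The difference appears when the spectrum is spread over $d$ directions, so that $m_h(n)$ is of order $d^{1-n}$. The next result is accurate at that scale.

**Theorem 5.** *Assume Gaussian label noise (2), $|g_t|\le B$, $|\phi_h|\le1$ and $P,Q\ge n\ge2$. Put $\epsilon=B\sqrt N/(Q\sigma)$, and let $d\ge2$ satisfy $16n\epsilon^2\log d\le1$. Then*

$$\mathbb E\Big[\big(\hat m(n)-m_h(n)\big)^2\,\mathbf 1\{\|T_h\|\le1/d\}\Big]\le\frac{C_n}{d^{2n-2}}\Big[\frac1d\Big(1+\frac dP\Big)^n\Big(1+\frac dQ\Big)^n+\epsilon^2\log d\Big].$$

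Fix $n$ and let $d\to\infty$. Suppose the learned spectrum is flat, in the sense that $\|T_h\|\le1/d$ and $m_h(n)\ge c\,d^{1-n}$ with probability tending to one. Suppose also that

$$P\ge d,\qquad d^{1-1/n}\ll Q\ll d,\qquad NB^2\log d\ll Q^2\sigma^2 .$$

Then $\hat m(n)/m_h(n)\to1$ in probability, although the network has far fewer neurons than the operator has dimensions.

The naive estimator fails in this regime. Flatness implies $m_h(1)\ge c$, so $\hat m_0(1)=\hat m(1)\ge c-o(1)$ by Corollary 3. Since $\Phi$ has rank at most $Q$, we have $\hat m_0(n)\ge\hat m_0(1)^nQ^{1-n}$. This exceeds $m_h(n)$ by a factor of order at least $(d/Q)^{n-1}$.

## 7 DISCUSSION

Under noisy feedback, the sampling model for kernel operators survives feature learning. Its accuracy is controlled by a spectrum that can be recorded during training, and the resulting bound applies to ReLU activations and to Adam. Theorem 5 also gives a regime in which cycle estimates of a learned operator are accurate while naive estimates depend strongly on the width.

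The results have limits. The experiments of Chun et al. did not use fresh label noise, so they are not literally covered. A fixed noisy label that is reused over many epochs does not satisfy (1). Deep fully connected networks and optimizers that mix neurons are outside the model. Agreement between networks of different widths also requires a reliable infinite-width outcome, as in Corollary 2. It remains open whether minibatch sampling alone can replace the feedback noise for smooth networks.

# Appendix

## A Deleting and duplicating neurons

We use McDiarmid's (1989) inequality in the following form. If $X$ is a function of at most $Q$ independent variables, and changing one variable changes $X$ by at most $c$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2c^2Q/8}$ for all real $\lambda$.

The law $\mathbb P$ is

$$\rho^{\otimes Q}(d\mathbf w)\prod_{t=1}^N\pi_t(dz_t)\,p_t(r_t\mid f_t)\,dr_t.\tag{A1}$$

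Replacing $f_t$ by another predictable function $f'_t(\mathbf w)$ defines a law $\mathbb P'$ on the same space. Quantities such as $f$, $G$ and $\Gamma$ always denote the same functions of $(\mathbf w,h)$, whichever law is used.

**Lemma 1.** *For every $U(\mathbf w,h)\ge0$,*

$$\mathbb E\big[U\,e^{-\|f-f'\|^2/(2\sigma^2)}\big]\le(\mathbb E'U^2)^{1/2}.$$

*Proof.* Let $\Lambda=d\mathbb P/d\mathbb P'=\prod_tp_t(r_t\mid f_t)/p_t(r_t\mid f'_t)$. Successive conditioning and (1) give $\mathbb E[\Lambda e^{-\|f-f'\|^2/\sigma^2}]\le1$. Also $\mathbb E[U^2/\Lambda]=\mathbb E'U^2$. The Cauchy–Schwarz inequality gives the claim. ∎

Let $\zeta_1,\dots,\zeta_Q$ be independent, with values $-1,0,1$ and probabilities $\frac15,\frac35,\frac15$. We write $\langle\cdot\rangle$ for the average over $\zeta$ alone, and $J=\{\alpha:\zeta_\alpha=-1\}$. The next lemma uses the positive Fourier transform of such lazy signs, a device familiar from Kahn et al. (1995).

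**Lemma 2.** *For every positive semidefinite $M$, we have $\langle e^{-\zeta^\top M\zeta/2}\rangle\ge\det(I+M)^{-1/2}$.*

*Proof.* By convexity, $1-\frac45u\ge5^{-u}$ on $[0,1]$. Hence, for real $y$,

$$\langle e^{iy\zeta_1}\rangle=1-\tfrac45\sin^2(y/2)\ge5^{-y^2/4}\ge e^{-y^2/2}.$$

For $Y\sim\mathcal N(0,M)$, it follows that

$$\langle e^{-\zeta^\top M\zeta/2}\rangle=\mathbb E_Y\prod_\alpha\langle e^{iY_\alpha\zeta_\alpha}\rangle\ge\mathbb E_Ye^{-\|Y\|^2/2}=\det(I+M)^{-1/2}.\qquad∎$$

Let $\tilde g_t$ be any predictable functions. Define

$$\tilde G_{t\alpha}=\tilde g_t(w_\alpha),\qquad \tilde M=\frac{\tilde G^\top\tilde G}{Q^2\sigma^2},\qquad\tilde\Gamma=\log\det(I+\tilde M).$$

For fixed $\zeta$, let $\mathbb P_\zeta$ be the law with outputs $f'=f+\tilde G\zeta/Q$, and let $\mathbb E_\zeta$ be its expectation.

**Lemma 3.** *Suppose that positive functions $U_\zeta(\mathbf w,h)$ satisfy $\mathbb E_\zeta U_\zeta^2\le a^2$ for every $\zeta$. Then*

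$$\mathbb E\Big[\frac{e^{-\tilde\Gamma}}{\langle U_\zeta^{-1}\rangle}\Big]\le a.$$

*Proof.* For each $(\mathbf w,h)$, Lemma 2 and Cauchy–Schwarz give

$$e^{-\tilde\Gamma}\le\det(I+\tilde M/2)^{-1}\le\langle e^{-\zeta^\top\tilde M\zeta/4}\rangle^2\le\langle U_\zeta e^{-\zeta^\top\tilde M\zeta/2}\rangle\,\langle U_\zeta^{-1}\rangle .$$

Divide by the last factor and take expectations. Since $\zeta^\top\tilde M\zeta=\|f-f'\|^2/\sigma^2$, Lemma 1 bounds the contribution of each $\zeta$ by $a$. ∎

## B Proof of Theorem 1

By subtracting a function of $h$, we may assume that $\int F(\cdot,h)\,d\rho^{\otimes Q}=0$. Then $|F|\le Q$. We prove the bounds with $\Gamma$ and with $\bar\Gamma$ separately. A union bound combines them.

### B.1 The bound with $\Gamma$

For fixed $h$, let $E_J$ integrate the seeds in $J$ against $\rho$, and put $R=\langle E_J\rangle$. The operator $R$ preserves means. It multiplies the bounded-difference constant by at most $4/5$, because each index lies in $J$ with probability $1/5$. Thus $|R^jF|\le Q(4/5)^j$, and

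$$F^\sharp=\sum_{j\ge0}R^jF$$

converges uniformly. It has differences bounded by $5$ and satisfies $F^\sharp-RF^\sharp=F$.

Set $X_\zeta=F^\sharp-E_JF^\sharp$ and $U_\zeta=e^{\lambda X_\zeta}$, and take $\tilde g=g$. We apply McDiarmid's inequality twice.

First fix $\zeta$. Under $\mathbb P_\zeta$, the neurons in $J$ have weight zero in the output. By (A1), their seeds are i.i.d. with law $\rho$, given $h$ and the other seeds. Therefore

$$\mathbb E_\zeta U_\zeta^2\le e^{25\lambda^2Q/2}.$$

Next fix $(\mathbf w,h)$. As a function of $\zeta$, $X_\zeta$ has mean $F$. Changing one coordinate of $\zeta$ adds or removes at most one index of $J$, so it changes $X_\zeta$ by at most $5$. Therefore

$$\langle U_\zeta^{-1}\rangle\le e^{-\lambda F+25\lambda^2Q/8}.$$

Lemma 3 now gives

$$\mathbb E\,e^{\lambda F-\Gamma}\le e^{75\lambda^2Q/8}\le e^{10\lambda^2Q}\qquad\text{for all real }\lambda.$$

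Following the method of mixtures (de la Peña et al., 2004), average over $\lambda\sim\mathcal N(0,3/(80Q))$. The right side becomes $2$. Since $3/160>1/54$, we obtain

$$\mathbb E\exp\Big(\frac{F^2}{54Q}-\Gamma\Big)\le2.\tag{A2}$$

Markov's inequality gives the claim with $C=54$.

### B.2 The bound with $\bar\Gamma$

Assume first that $\bar\Gamma\le\gamma$ for every history, where $\gamma\le Q/80$ is a constant. We will restore a deleted neuron as soon as its outputs become atypical for $\bar K$, and show that this happens to few neurons.

**Step 1: truncation.** Let $L$ be the lower triangular Cholesky factor of $Q^2\sigma^2I+Q\bar K$. Put $e(w)=L^{-1}g(w)$, where $g=(g_1,\dots,g_N)^\top$. Row $t$ of $L$ depends only on $g_1,\dots,g_t$, so both this row and $e_t$ are predictable. If $\mu_l$ are the eigenvalues of $\bar K/(Q\sigma^2)$, then

$$Q\int\|e\|^2d\rho=\sum_l\frac{\mu_l}{1+\mu_l}\le\gamma .$$

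Let $t_*(w)$ be the first $t$ with $\sum_{s\le t}e_s(w)^2>1/40$, or $\infty$ if there is none. Define

$$\tilde e_t=e_t\mathbf 1\{t<t_*\},\qquad\tilde g=L\tilde e,\qquad\psi=\min(1,40\|e\|^2),\qquad\Psi=\sum_\alpha\psi(w_\alpha).$$

These have the following properties.

- The functions $\tilde g_t$ are predictable, and $\tilde g_t(w)=g_t(w)$ for $t<t_*(w)$.
- We have $\|\tilde e\|^2\le\psi/40$, and $\psi=1$ wherever $t_*<\infty$.
- We have $\int\psi\,d\rho\le40\gamma/Q\le1/2$.

Monotonicity of the determinant gives

$$\tilde\Gamma\le\log\det\frac{LL^\top+\tilde G\tilde G^\top}{Q^2\sigma^2}=\bar\Gamma+\log\det\Big(I+\sum_\alpha\tilde e(w_\alpha)\tilde e(w_\alpha)^\top\Big)\le\gamma+\frac\Psi{40}.\tag{A3}$$

**Step 2: conditional independence.** Let $\mathcal A_t=\{w:t_*(w)>t\}$. Then $\rho(\mathcal A_t)\ge1/2$. Fix $\zeta$, and let $\mathcal F_t$ be generated by:

- the history up to $z_t$, or the whole history if $t=N+1$;
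- the seeds outside $J$;
- the indices and values of the seeds in $J$ that lie outside $\mathcal A_{t-1}$.

Under $\mathbb P_\zeta$, a neuron in $J$ contributes $(g_s-\tilde g_s)(w_\alpha)/Q$ to the output at step $s$. This vanishes for all $s<t$ if $w_\alpha\in\mathcal A_{t-1}$. The density of the history up to $z_t$ therefore does not depend on where such a seed lies within $\mathcal A_{t-1}$. Hence, given $\mathcal F_t$, the remaining seeds in $J$ are i.i.d. with law $\rho(\cdot\mid\mathcal A_{t-1})$.

**Step 3: few neurons are atypical.** Put $\psi_t=\mathbf 1\{t_*=t\}$ for $t\le N$, and $\psi_{N+1}=\psi\mathbf 1_{\mathcal A_N}$. These functions have disjoint supports and sum to $\psi$. The function $\psi_t$ is determined by $\mathcal F_t$ and is supported in $\mathcal A_{t-1}$. By Step 2,

$$\mathbb E_\zeta\Big[\prod_{\alpha\in J}(1+\psi_t(w_\alpha))\,\Big|\,\mathcal F_t\Big]\le\exp\Big(2Q\int\psi_t\,d\rho\Big).$$

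For $t\le N$, the product is $\mathcal F_{t+1}$-measurable. Successive conditioning gives

$$\mathbb E_\zeta\Big[e^{-2Q\int\psi\,d\rho}\prod_{\alpha\in J}(1+\psi(w_\alpha))\Big]\le1.$$

Thus $U_\zeta=\prod_{\alpha\in J}(1+\psi(w_\alpha))^{1/2}$ satisfies $\mathbb E_\zeta U_\zeta^2\le e^{80\gamma}$. Since $(1+u)^{-1/2}\le1-u/4$ on $[0,1]$, we also have $\langle U_\zeta^{-1}\rangle\le e^{-\Psi/20}$. Lemma 3 gives $\mathbb Ee^{\Psi/20-\tilde\Gamma}\le e^{40\gamma}$. By (A3),

$$\mathbb E\,e^{\Psi/40}\le e^{41\gamma}.\tag{A4}$$

**Step 4: concentration of the other neurons.** Call an index *free* if its seed lies in $\mathcal A_N$. For fixed $h$, partition the seed vectors according to their set of free indices and the values of their other seeds. Each class is a product of copies of $\mathcal A_N$.

Redefine $E_J$ to integrate only the free seeds in $J$, against $\rho(\cdot\mid\mathcal A_N)$. Let $F_1=E_{\{1,\dots,Q\}}F$ and $F_0=F-F_1$. On each class, $F_0$ has mean zero and bounded differences.

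Carry out the construction of B.1 for $F_0$ on each class, using the $\tilde g$ of Step 1. The first application of McDiarmid's inequality is valid conditionally on $\mathcal F_{N+1}$, by Step 2. The second is unchanged. As in (A2),

$$\mathbb E\exp\Big(\frac{F_0^2}{54Q}-\tilde\Gamma\Big)\le2.\tag{A5}$$

At most $\Psi$ indices are not free. The total variation distance between $\rho$ and $\rho(\cdot\mid\mathcal A_N)$ is at most $40\gamma/Q$. Replacing coordinates one at a time gives $|F_1|\le\Psi+40\gamma$. Since also $|F_1|\le Q$,

$$F^2\le2F_0^2+2Q(\Psi+40\gamma).$$

By (A3), (A4), (A5) and Markov's inequality, there is an absolute constant $C_1\ge80$ such that

$$\mathbb P\big(F^2>C_1Q(\gamma+x)\big)\le3e^{-x}\qquad(x\ge0).\tag{A6}$$

This also holds for $\gamma>Q/80$, because $|F|\le Q$.

**Step 5: stopping.** For a general procedure, let $\bar\Gamma_t$ be the population log-determinant of $g_1,\dots,g_t$. It is predictable and nondecreasing in $t$. Define the *stopped procedure* by replacing $g_t$ with $g_t\mathbf 1\{\bar\Gamma_t\le\gamma\}$. Its population log-determinant is always at most $\gamma$. Its law (A1) agrees with the original law on $\{\bar\Gamma\le\gamma\}$.

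Applying (A6) to the stopped procedure gives

$$\mathbb P\big(\bar\Gamma\le\gamma,\ F^2>C_1Q(2\gamma+x)\big)\le3e^{-x-\gamma}.$$

Sum over $\gamma=1,2,\dots$ and use $\gamma=\lfloor\bar\Gamma\rfloor+1$. With probability at least $1-2e^{-x}$, we have $F^2\le C_1Q(2\bar\Gamma+2+x)$. ∎

## C Coupling and comparison with infinite width

**Proof of Theorem 2.** Integrating the tail bound of Theorem 1 shows that every $F$ with bounded differences satisfies

$$\mathbb E\Big[F-\int F\,d\rho^{\otimes Q}\Big]\le\Delta:=C\sqrt{Q(1+\mathbb E\Gamma_*)}.$$

Let $\mathbb P^\otimes$ be the product of $\rho^{\otimes Q}$ and the law of $h$. For $k\ge1$, consider the metric

$$d_k=\#\{\alpha:w_\alpha\ne w'_\alpha\}+k\,\mathbf 1\{h\ne h'\}.$$

For a bounded lower semicontinuous metric on a Polish space, the minimum expected distance over couplings equals the supremum of the difference in means over $1$-Lipschitz functions. This is the Kantorovich–Rubinstein theorem (Villani, 2003, Theorem 1.14). Every function that is $1$-Lipschitz for $d_k$ has bounded differences. Hence some coupling of $\mathbb P$ and $\mathbb P^\otimes$ has $\mathbb Ed_k\le\Delta$.

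The set of couplings is weakly compact. Take a limit point as $k\to\infty$. By lower semicontinuity, it satisfies $\mathbb Ed_k\le\Delta$ for every $k$. Thus $h=h'$ almost surely, and the expected number of differing seeds is at most $\Delta$. ∎

**Proof of Corollary 1.** The function $F=Q\|f-\bar f\|/(2B\sqrt N)$ has bounded differences by the triangle inequality. For fixed $h$ and independent seeds, each $f_t-\bar f_t$ has mean zero and variance at most $B^2/Q$. Hence $\int F\,d\rho^{\otimes Q}\le\sqrt Q/2$. Apply Theorem 1. ∎

**Proof of Corollary 2.** Lemma 1 with $f'=\bar f$ and $U=\mathbf 1_{\mathcal E}$ gives

$$\mathbb P\big(\mathcal E,\ \|f-\bar f\|^2\le\kappa\sigma^2/2\big)\le e^{\kappa/4}e^{-\kappa/2}.$$

By Corollary 1 and the condition on $Q$,

$$\mathbb P\big(\Gamma_*\le\gamma,\ \|f-\bar f\|^2>\kappa\sigma^2/2\big)\le\delta.$$

This proves (a).

For (b), put $\mathcal E'=\mathcal E\cup\{\bar\Gamma>\gamma\}$. On the complement of $\mathcal E'$, the original and stopped procedures have the same law, at both finite and infinite width. The probability of $\mathcal E'$ is therefore unchanged by stopping. Apply (a) to $\mathcal E'$ under the stopped procedure, whose population log-determinant never exceeds $\gamma$. ∎

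## D Proof of Theorem 3

The construction is a weighted form of the standard overfitting attack (Dwork et al., 2015; Blum and Hardt, 2015). Let $w=(w(1),\dots,w(N))$ be uniform on $\{\pm1\}^N$. Take $y_t=0$ and $g_t(w)=b_tw(t)$, where $b_t=\sigma\sqrt{Q\mu_t}$. Then $\bar K/(Q\sigma^2)=\operatorname{diag}(\mu_t)$.

Put $a=D/Q$ and $\ell=4\max(a,\sqrt a)$. Define

$$S_h(w)=-\sum_t\frac{b_t\,r_t\,w(t)}{Q\sigma^2(1+\mu_t)},\qquad\chi_h(w)=\operatorname{clip}\big(S_h(w)/\ell\big),$$

where clip is the projection onto $[-1,1]$. Since $\chi_h$ is odd, a seed independent of $h$ satisfies $\mathbb E\chi_h(w'_\alpha)=0$.

For a neuron of the network,

$$-r_tw_\alpha(t)=\frac{b_t}Q+w_\alpha(t)\Big(\frac{b_t}Q\sum_{\beta\ne\alpha}w_\beta(t)-\sigma\xi_t\Big).$$

The second terms are symmetric, are independent across $t$, and have variance at most $\sigma^2(1+\mu_t)$. Hence $S_h(w_\alpha)=a+Y$, where $Y$ is symmetric with variance at most $a$.

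By Chebyshev's inequality, $|Y|\le\ell/2$ with probability at least $3/4$. On that event, neither $Y/\ell$ nor $(a+Y)/\ell$ is clipped. Since clip is odd and nondecreasing,

$$\mathbb E\chi_h(w_\alpha)=\mathbb E\Big[\operatorname{clip}\frac{a+Y}\ell-\operatorname{clip}\frac Y\ell\Big]\ge\frac{3a}{4\ell}=\frac3{16}\min(1,\sqrt a).$$

Under any coupling, $\mathbb E\chi_h(w_\alpha)-\mathbb E\chi_h(w'_\alpha)\le2\,\mathbb P(w_\alpha\ne w'_\alpha)$. Averaging over $\alpha$ completes the proof. ∎

## E Proof of Theorem 4

In this section, constants depend only on $B$ and $\varrho$. Write $s_i=s(x^{(i)},\cdot)$. Cauchy's estimates along complex lines bound the gradient of $s_i$, and the operator norm of its Hessian, on $\{\|\operatorname{Im}\theta\|\le\varrho/2\}$.

**The gradient flow is locally close to a polynomial.** For $\Theta=(\theta_1,\dots,\theta_Q)$, the mean SGD update is $\eta V(\Theta)$, where

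$$V_\alpha(\Theta)=\frac1{P_0}\sum_i\Big(y^{(i)}-\frac1Q\sum_\beta s_i(\theta_\beta)\Big)\nabla s_i(\theta_\alpha).$$

In the norm $\max_\alpha\|\theta_\alpha\|$, this field is holomorphic, bounded and Lipschitz within distance $\varrho/2$ of any real state. By Picard iteration, the solution of $\dot{\bar\Theta}=V(\bar\Theta)$ from a real state is holomorphic and stays in that neighborhood for complex times $|u|<c$. The constant $c>0$ does not depend on $Q$ or on the state.

Each function $u\mapsto s_i(\bar\theta_\alpha(u))$ is bounded by $B$ on this disc. On $[0,c/2]$, it is therefore within $2^{1-k}B$ of the sum of its first $k$ Taylor terms.

**SGD follows the flow within a window.** Divide training into windows of $\lfloor c/(2\eta)\rfloor+1$ steps. There are at most $1+2\tau/c$ windows. Restart the flow from the actual state at the beginning of each window.

On real states, $V$ is also bounded and Lipschitz in the norm $(Q^{-1}\sum_\alpha\|\theta_\alpha\|^2)^{1/2}$. In this norm, an SGD step differs from $\eta V$ by a martingale difference with conditional second moment at most $C\eta^2$. An Euler step differs from the flow by at most $C\eta^2$. The mean squared distance $a_j$ between SGD and the flow after $j$ steps therefore satisfies

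$$a_0=0,\qquad a_{j+1}\le(1+C\eta)a_j+C\eta^2 .$$

Thus $a_j\le C\eta$ throughout the window.

**The recorded matrix is close to low rank.** Form $G_0$ by replacing each entry of $G$ with the corresponding Taylor polynomial of the flow. Within one window, the rows of $G_0$ lie in the span of $P_0k$ vectors of Taylor coefficients. Hence

$$\operatorname{rank}G_0\le CP_0k(1+\tau),\qquad\mathbb E\|G-G_0\|_F^2\le CNQ(\eta+4^{-k}).$$

Let $M=G^\top G/(Q^2\sigma^2)$. Split $\mathbb R^Q$ into the row space of $G_0$ and its orthogonal complement. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Bounding the second block by $\log(1+u)\le u$ gives

$$\Gamma=\log\det(I+M)\le\operatorname{rank}(G_0)\log(1+\operatorname{tr}M)+\frac{\|G-G_0\|_F^2}{Q^2\sigma^2}.$$

Finally, use $\operatorname{tr}M\le NB^2/\sigma^2$, choose $k=\lceil\log_2(2N/\sigma)\rceil$, and take expectations. ∎

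## F Spectral moments of trained networks

**Proof of Corollary 3.** Changing one test input changes $\hat m(n)$ by at most $2n/P$. Changing one seed, with $h$ fixed, changes it by at most $2n/Q$. Apply McDiarmid's inequality to the inputs, conditionally on $(\mathbf w,h)$. Then apply Theorem 1 to $Q/(2n)$ times the conditional mean of $\hat m(n)$. The integral of that conditional mean against $\rho^{\otimes Q}$ is $m_h(n)$. ∎

**Proof of Theorem 5.** Write $m=m_h(n)$. The quantity to be bounded is the average of $\mathbb EU$ over all pairs of cycle products $H,H'$ in $\hat m(n)$, where

$$U=(H-m)(H'-m)\,\mathbf 1\{\|T_h\|\le1/d\},\qquad|U|\le4 .$$

Since $\operatorname{tr}T_h\le1$, we have $m\le d^{1-n}$ on this event.

**Step 1: the dependence becomes a product of complex weights.** Fix a pair of cycles, and let $J$ now be the set of neurons that they use. Then $|J|\le2n$. Let $\mathbb P'$ be the law with outputs $f'_t=Q^{-1}\sum_{\alpha\notin J}g_t(w_\alpha)$.

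Under $\mathbb P'$, the variable $\xi_t=(r_t-y_t+f'_t)/\sigma$ is standard normal, given the seeds and the history up to $z_t$. Put $v(w)=g(w)/(Q\sigma)$ and $W=\sum_{\alpha\in J}v(w_\alpha)$. Then $\|v(w)\|\le\epsilon\le1$. With an independent $\xi'\sim\mathcal N(0,I_N)$, the Hubbard–Stratonovich identity gives

$$\frac{d\mathbb P}{d\mathbb P'}=e^{-\xi^\top W-\|W\|^2/2}=\mathbb E_{\xi'}\prod_{\alpha\in J}e^{Z(w_\alpha)},\qquad Z(w)=(-\xi+i\xi')^\top v(w).$$

From now on, $\mathbb E'$ includes the average over $\xi'$.

Let $\beta^2=16n\epsilon^2\log d\le1$. Define $\omega=e^Z$ where $|Z|\le\beta$, and $\omega=1$ elsewhere. Then $|\omega-1|\le2\beta$ and $|\omega|\le e$.

The real and imaginary parts of $Z(w_\alpha)$ are sums of conditionally Gaussian increments whose total variance is at most $\epsilon^2$. The probability that $|Z(w_\alpha)|>\beta$ for some $\alpha\in J$ is therefore at most $8ne^{-\beta^2/(4\epsilon^2)}=8nd^{-4n}$. Also,

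$$\mathbb E'\Big|\prod_{\alpha\in J}e^{Z(w_\alpha)}\Big|^2=\mathbb E'e^{-2\xi^\top W}\le e^{8n^2\epsilon^2}.$$

By Cauchy–Schwarz,

$$\Big|\mathbb EU-\mathbb E'\Big[U\prod_{\alpha\in J}\omega(w_\alpha)\Big]\Big|\le C_nd^{-2n}.\tag{A7}$$

Condition on $h$, on $\xi'$ and on the seeds outside $J$. This fixes the function $\omega$. Under $\mathbb P'$, the seeds in $J$ and the test inputs remain independent with their original laws. We bound the resulting weighted integral when $\|T_h\|\le1/d$.

Let $A$ be the integral operator with kernel $\phi_h$, so that $T_h=AA^*$ and $\|A\|\le d^{-1/2}$. Let $\Omega$ be multiplication by $\omega$.

**Step 2: disjoint cycles.** If the cycles share no row or column, the integral equals

$$\Big(\operatorname{tr}(A\Omega A^*)^n-m\Big(\int\omega\,d\rho\Big)^n\Big)^2.$$

Hölder's inequality for Schatten norms gives

$$\|A(\Omega-I)A^*\|_n\le2\beta\|A\|_{2n}^2=2\beta m^{1/n}.$$

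Expanding the power and using Hölder's inequality again,

$$|\operatorname{tr}(A\Omega A^*)^n-m|\le\big((1+2\beta)^n-1\big)m .$$

The same bound holds for $|m(\int\omega\,d\rho)^n-m|$. The integral therefore has modulus at most $C_n\beta^2d^{2-2n}$.

**Step 3: overlapping cycles.** Suppose the cycles share $a$ rows and $b$ columns, with $j=a+b\ge1$. View $H$ as a product over the edges of a cycle with $2n$ vertices. Integrate its unshared vertices, including their weights $\omega$. The result $\tilde H$ is a product of $j$ path kernels between consecutive shared vertices. The lengths of these paths sum to $2n$.

A path kernel $q_\ell$ of length $\ell$ satisfies

$$\sup_u\int|q_\ell(u,u')|^2\,du'\le C_nd^{1-\ell},\qquad\sup_{u,u'}|q_\ell(u,u')|^2\le C_nd^{2-\ell},$$

where $du'$ is the law of the endpoint. For $\ell=1$, both bounds follow from $|\phi_h|\le1$. For $\ell\ge2$, the two end edges are functions of $\mathcal L^2$ norm at most $1$. Between them stand $\ell-2$ factors $A$ or $A^*$ and at most $n$ factors $\Omega$, which gives the second bound. Treating the last edge as one more operator gives the first.

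Bound one path by its supremum. The other $j-1$ paths form a chain, which we integrate one vertex at a time. This yields

$$\|\tilde H\|_2^2\le C_nd^{\,j+1-2n}.$$

The same bound holds for $\|\tilde H'\|_2^2$ and for $m^2$. By Cauchy–Schwarz and $|\omega|\le e$, the weighted integral of $U$ has modulus at most $C_nd^{\,a+b+1-2n}$.

**Step 4: summation.** The fraction of pairs that share $a$ rows and $b$ columns is at most $\binom na\binom nb(n/P)^a(n/Q)^b$. The overlapping pairs thus contribute at most

$$C_n\,d^{1-2n}(1+d/P)^n(1+d/Q)^n .$$

This term also absorbs the error in (A7). Adding the contribution $C_n\beta^2d^{2-2n}$ of the disjoint pairs proves the theorem. ∎
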